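# Adaptive Scaling Solves Multistage Convex Problems of Fixed State Dimension in Polylogarithmically Many Proximal Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract—** On multistage problems such as those in model predictive control, Douglas-Rachford splitting can need a number of iterations proportional to the horizon $N$, even with the best fixed diagonal scaling. We show that the same kind of proximal evaluations can be used far more efficiently when the scaling is adapted. Suppose that the state dimension is fixed and that some primal-dual solution is bounded by a known number $R$. We give a deterministic algorithm that reaches accuracy $\epsilon$ after $\log^2(NR/\epsilon)\,\mathrm{polylog}(N)$ parallel sweeps, each evaluating one proximal operator per stage. The remaining work is nearly linear and has polylogarithmic depth. No strong convexity, smoothness, rank, or controllability assumption is used, and the result holds for general chains of nonexpansive maps. The exponent of $\log N$ is quadratic in the state dimension, so the result is theoretical.

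## I. INTRODUCTION

Convex problems with the multistage structure

$$\text{minimize}\quad f_1(x_1)+f_2(x_1,x_2)+\dots+f_N(x_{N-1}), \tag{1}$$

where $x_t\in\mathbf R^n$, include constrained linear optimal control, state estimation, and storage scheduling. Typically $n$ is small and the horizon $N$ is large. Common solvers are interior-point methods [16] and Douglas-Rachford splitting or ADMM. The splitting separates either the dynamics from the constraints [14] or the stages from each other [19].

Giselsson and Boyd [6], [7] bounded the linear rate of these splitting methods in terms of a condition number, and chose a diagonal scaling to minimize it. Their guarantee needs smoothness, strong convexity, and a rank condition. Control problems, including their own example, usually violate these assumptions, and for that case they proposed heuristics. Later work computes near-optimal diagonal scalings faster [9] or learns the scaling during the run [20]. However, even for a scalar integrator, every fixed diagonal scaling leaves a worst-case rate of $1-O(1/N)$ (Section VII). This raises the question of whether an adaptive scaling can remove the polynomial dependence on $N$.

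Other approaches also pay a power of $N$ somewhere. A Newton step can be computed in parallel time $O(\log N)$ [12], but the known worst-case bounds for interior-point methods have about $\sqrt N$ steps. This includes the nearly linear-time method for linear programs of small treewidth in [4]. The method in [3] makes nearly linearly many oracle calls in total, but gives no polylogarithmic bound on the number of rounds. Tabulating the stages and composing the tables gives logarithmic depth [13], [17], but in the worst case the tables have size polynomial in $N$. Fast parallel convergence is known when perturbations decay exponentially along the horizon [11], [8], with bounds that depend on the decay rate.

In this paper, we show that for fixed $n$ no power of $N$ is needed. Given a bound $R$ on a primal-dual solution, (1) can be solved to accuracy $\epsilon$ in

$$O\big(\log^2(NR/\epsilon)\,(\log N)^{O(n^2)}\big)$$

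sweeps over the proximal operators of the stages. To our knowledge, this is the first method for (1) with nearly linear work and polylogarithmic depth, even when (1) is a linear program with $R/\epsilon$ polynomial in $N$. The same theorem evaluates any bounded nonexpansive recurrence of fixed dimension in parallel.

The algorithm uses the reflected proximal operators of Douglas-Rachford splitting, but it is not that iteration. It rests on a dichotomy for each time window. Either little energy crosses some time instant, and the uncertainty there can be shrunk by rescaling. Or energy crosses every instant, and the window can be solved through problems with one dimension fewer.

## II. PRELIMINARIES AND NOTATION

### A. Notation

Norms are Euclidean or spectral unless indicated. The closed, proper, convex functions form the class $\Gamma_0$, and $C_f=2\,\mathrm{prox}_f-I$. An integer $D$ bounds the dimension of all states, and constants in $O(\cdot)$ depend only on $D$. We put

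$$\theta=\frac1{80D^2},\qquad h=\lceil\log_2N\rceil,\qquad c(D)=D^2+18D .$$

Parallel time refers to a shared-memory machine with real arithmetic. Square roots, exponentials, and symmetric eigendecompositions of size at most $D$ have unit cost.

### B. Preliminaries

*Definition 1:* A *state* is a pair $z=(a,b)\in\mathbf R^p\times\mathbf R^q$ with $p+q\le D$. We call $a$ the forward wave and $b$ the backward wave. With $J=\mathrm{diag}(I_p,-I_q)$, let $\omega(z,z')=z^TJz'$. The *flux* of $z$ is $\omega(z)=\omega(z,z)=\|a\|^2-\|b\|^2$.

*Definition 2:* Let $z=(a,b)$ and $z'=(a',b')$ be a left and a right state, possibly of different dimensions. Their *input* is $i=(a,b')$ and their *output* is $o=(b,a')$. A *stage map* is an everywhere defined nonexpansive map $i\mapsto o$. We regard its graph as a set of pairs $(z,z')$.

Since

$$\|i\|^2-\|o\|^2=\omega(z)-\omega(z'), \tag{2}$$

nonexpansiveness says that the flux of a difference of two graph points cannot increase from left to right.

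*Definition 3:* A *scaling of level* $r>0$ is a map $\Phi(z)=M(z-\bar z)/r$ with $M^TJM=J$.

Levels multiply under composition, and $\|M^{-1}\|=\|M\|$.

*Example 1:* For $f\in\Gamma_0(\mathbf R^n\times\mathbf R^n)$, the map $C_f$ is a stage map. In Minty's variables [10], $a=x-y$ and $b=x+y$, its graph is given by $(-y,y')\in\partial f(x,x')$, and $\omega(z)=-4\langle x,y\rangle$. The preconditioning $(x,y)\mapsto(Ex,E^{-T}y)$ used in [6] is thus a scaling of level one.

*Proposition 1:* Apply two scalings of the same level $r$ to the left and right states of a stage map $T$. The image of its graph is the graph of a stage map $\hat T$.

Let $\ell\ge1$, and suppose that $r$, $1/r$, $1/\zeta$, $\|T(0)\|$, $\|\hat\imath\|$, and the norms of $M$ and $\bar z$ in both scalings are at most $e^\ell$. Then $\hat T(\hat\imath)$ can be computed to accuracy $\zeta$ from $O(\ell)$ evaluations of $T$, at points of norm $e^{O(\ell)}$ and to accuracy $e^{-O(\ell)}$.

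The proof is given in Appendix I. The next result is our rule for selecting scalings. It uses the hyperbolic singular value decomposition [15].

*Proposition 2:* Let $S$ be a nonempty finite set of states of norm at most $3$, with $|\omega(g-g')|\le2\theta$ for all $g,g'\in S$. In $O(|S|^D)$ operations one can find a scaling $\Phi$ of level $1/2$, with $\|M\|,\|\bar z\|=O(1)$, such that $\|\Phi(z)\|\le1$ whenever $z$ is within $\theta$ of $S$.

*Proof.* Fix $\bar z\in S$. Let the columns of $V$ be a basis of $\mathrm{span}(S-\bar z)$, taken from $S-\bar z$ and of largest volume. By Cramer's rule, each element of $S-\bar z$ is a combination of these columns with coefficients in $[-1,1]$. With $P=[V\ \ \theta I]$, every $z$ in question therefore satisfies $z-\bar z=P\alpha$ with $\|\alpha\|^2\le D+1$.

By polarization, the entries of $V^TJV$ have magnitude at most $3\theta$. Also $\|V\|\le6\sqrt D$. Hence $\|P^TJP\|\le10D\theta$.

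Let $\Sigma=PP^T\succeq\theta^2I$. By Sylvester's law of inertia, $\Sigma^{1/2}J\Sigma^{1/2}=U\Lambda JU^T$ with $U$ orthogonal and $\Lambda$ positive diagonal. Moreover $\|\Lambda\|=\|P^TJP\|$. The matrix $M=\Lambda^{1/2}U^T\Sigma^{-1/2}$ satisfies $M^TJM=J$, $M\Sigma M^T=\Lambda$, and $\|M\|=O(1)$. Finally,

$$\|M(z-\bar z)\|^2\le10D(D+1)\theta\le1/4.\qquad\square$$

We also use the regret bound for exponential weights [2, Theorem 2.2], applied to the vertices of an $\ell_1$-ball.

*Proposition 3:* Let $K>0$ and let $P$ be a positive integer. There is a deterministic rule that selects $\rho^k$ with $\|\rho^k\|_1\le K$ from $v^1,\dots,v^{k-1}$, such that for all vectors $v^k$ of length at most $N$ with $\|v^k\|_\infty\le1$,

$$\sum_{k=1}^P\langle\rho^k,v^k\rangle+K\Big\|\sum_{k=1}^Pv^k\Big\|_\infty\le K\sqrt{2P\ln(2N)} .$$

## III. PROBLEM FORMULATION

A *chain* has states $z_t=(a_t,b_t)\in\mathbf R^{p_t}\times\mathbf R^{q_t}$ for $t=0,\dots,N$, where $z_0$ and $z_N$ have dimension zero. We want to solve

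$$T_j(a_{j-1},b_j)=(b_{j-1},a_j),\qquad j=1,\dots,N, \tag{3}$$

under the following conditions.

*Assumption 1:*

- (i) $N\ge2$ and each $T_j$ is a stage map.
- (ii) The *width* $\max_t(p_t+q_t)$ is at most $D$.
- (iii) For a known $R\ge1$, some solution of (3) has $\|z_t\|\le R$ for all $t$.

Each wave enters one stage and leaves one stage. So (3) is a fixed-point equation $z=Tz$ for a nonexpansive map $T$ on the stacked states. A *sweep* evaluates every $T_j$ at no more than one point, and these evaluations are made simultaneously.

*Remark 1:* For $T_j=C_{f_j}$, the iteration $z\leftarrow Tz$ is Peaceman-Rachford splitting for (1), with each stage holding its own copies of the variables. Its averaged form is Douglas-Rachford splitting. One iteration of either costs one sweep.

## IV. ADAPTIVE SCALING

Our main result is the following.

*Theorem 1:* Suppose that Assumption 1 holds. Let $0<\epsilon\le1$ and $L=\log_2(NR/\epsilon)$. A deterministic algorithm finds $z$ with

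$$\|z-Tz\|\le\epsilon,\qquad\|z\|\le R\sqrt N+1$$

in $O(L^2h^{c(D)})$ sweeps. It evaluates the maps at points of norm $e^{O(L)}$ and needs their values only to accuracy $e^{-O(L)}$. All other operations take time $O(L^2h^{c(D)+1})$ on $N$ processors.

The proof is by induction on $D$. For $D=0$ there is nothing to compute. From now on $D\ge1$, and the theorem is assumed for $D-1$. In Section V we deduce that the uncertainty can be halved at all times simultaneously.

*Proposition 4:* Let $z^\star$ solve a chain of width at most $D$, with $\|z_t^\star\|\le1$ for all $t$. Without knowing $z^\star$, one can compute scalings $\Phi_t$ of level $1/2$, with $\|M_t\|,\|\bar z_t\|=O(1)$, such that $\|\Phi_t(z^\star_t)\|\le1$ for all $t$.

This takes $O(h^{c(D)})$ sweeps, at points of norm $N^{O(1)}$ and to accuracy $N^{-O(1)}$, and time $O(h^{c(D)+1})$ on $N$ processors.

*Proof of Theorem 1.* Let $\tau=\epsilon/(4R\sqrt N)$, and let $z^\star$ be the fixed point of the contraction $(1-\tau)T$. Then $(I-T)z^\star=-\frac{\tau}{1-\tau}z^\star$. If $z^0$ is the solution in Assumption 1, monotonicity of $I-T$ gives $\langle z^\star,z^\star-z^0\rangle\le0$. Hence

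$$\|z^\star\|\le R\sqrt N,\qquad\|z^\star-Tz^\star\|\le\epsilon/2 .$$

It suffices to approximate $z^\star$ within $\epsilon/4$.

We work with the chain $(1-\tau)T_j$. We maintain scalings of a common level $r$ that map each $z_t^\star$ into the unit ball, starting with $z\mapsto z/(R\sqrt N)$. By Proposition 1, the scaled graphs form a chain. Applying Proposition 4 to it and composing the scalings halves $r$.

After $O(L)$ such phases, $r\sqrt{2/\tau}\le\epsilon/(8\sqrt N)$. The data of all scalings have size $e^{O(L)}$ throughout. Each sweep of a scaled chain thus costs $O(L)$ original sweeps, which gives the stated counts.

Finally, evaluate each scaled stage map at zero. Consider the difference between this graph point and the one given by $z^\star$. Its value of (2) is at most $2$ in scaled coordinates, and hence at most $2r^2$ in the original ones. There the value is at least $\tau\|i_j-i_j^\star\|^2$, since the stage map is a $(1-\tau)$-contraction. So $\|i_j-i_j^\star\|\le\epsilon/(8\sqrt N)$. We compute each $i_j$ to that same accuracy and stack the results. $\square$

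## V. SELECTING THE SCALING

This section proves Proposition 4. We first compose each $T_j$ with the projection onto the ball of radius $2$. The maps remain nonexpansive, and $z^\star$ remains a solution.

### A. Paths

We need approximate graph points that can be averaged. The following is a variant of the enlargement of a monotone operator and its transportation formula [1].

*Definition 4:* A triple $v=(i,o,e)$ is a *record* for stage $j$ if some finitely supported random pair $(\mathbf i,\mathbf o)$ has mean $(i,o)$, satisfies $\|\mathbf o\|\le2$, and has

$$\mathbf E\big[\|\mathbf i-i\|^2-\|\mathbf o-o\|^2+8\|\mathbf o-T_j\mathbf i\|\big]\le e .$$

The *gap* between two records is $G(v,v')=\|i-i'\|^2-\|o-o'\|^2+e+e'$.

Only the triple is stored by the algorithm.

*Proposition 5:* Records for the same stage have these properties.

- (i) $G(v,v')\ge0$. In particular, $e\ge0$.
- (ii) If $(i,o,e)$ is a record, so is $(i',o,e+8\|i-i'\|)$ for every $i'$.
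- (iii) Averaging the inputs and outputs of records $v_k$ with probability weights $\pi_k$ gives a record with $e=\frac12\sum_{k,l}\pi_k\pi_lG(v_k,v_l)$.

*Proof.* For (i), take the two random pairs independent. Let $X=\|\mathbf o-\mathbf o'\|\le4$ and $Y=\|\mathbf i-\mathbf i'\|$. Nonexpansiveness gives

$$X^2-Y^2\le2X(X-Y)\le8\|\mathbf o-T_j\mathbf i\|+8\|\mathbf o'-T_j\mathbf i'\| .$$

Now take expectations. For (ii), translate $\mathbf i$. For (iii), mix the distributions and use the law of total variance. $\square$

*Definition 5:* A *path* on the window $[s,s']$ consists of states $z_s,\dots,z_{s'}$, with all waves of norm at most $2$, and numbers $e_j$. For each $s<j\le s'$, the input and output of $(z_{j-1},z_j)$ must form a record together with $e_j$. The path has *input* $(a_s,b_{s'})$, *output* $(b_s,a_{s'})$, and *defect* $\sum_je_j$.

The solution $z^\star$ is a path of defect zero on every window. For two paths $z,z'$, (2) gives

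$$G_j(z,z')=\omega(z_{j-1}-z'_{j-1})-\omega(z_j-z_j')+e_j+e_j'\ge0 . \tag{4}$$

Summing over the window, we obtain

$$0\le\sum_jG_j(z,z')=\|\mathrm{in}-\mathrm{in}'\|^2-\|\mathrm{out}-\mathrm{out}'\|^2+\mathrm{def}+\mathrm{def}' . \tag{5}$$

### B. Tables

Let $\delta=\theta/(2000h)$. In each dimension $p\le D$, fix a $\delta$-net of the ball of radius $2$, consisting of $O(h^p)$ points of that ball. A *grid state* or *grid input* has both of its waves in these nets. Let $g_t^\star$ be obtained by rounding the waves of $z_t^\star$ to the nets.

*Definition 6:* A *table* for $[s,s']$ contains, for each of the $O(h^{2D})$ grid inputs, a path with that input and defect at most $\delta^2$. Grid states $(a,b)$ at $s$ and $(a',b')$ at $s'$ are *linked* if the table path with input $(a,b')$ has $\|b_s-b\|\le3\delta$ and $\|a_{s'}-a'\|\le3\delta$.

*Proposition 6:* Let $t_0<\dots<t_k$ with $k\le4h$, and suppose that every $[t_{l-1},t_l]$ has a table. Call grid states $g_0,\dots,g_k$ at these times a *linked sequence* if consecutive ones are linked.

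- (i) The states $g^\star_{t_0},\dots,g^\star_{t_k}$ form a linked sequence.
- (ii) Each linked sequence yields a path on $[t_0,t_k]$ with defect at most $\theta/10$.
- (iii) If linked sequences $g,g'$ yield the paths $z,z'$, and $t\le t_l\le t'$, then

$$\omega(z_t-z_t')+\theta/3\ \ge\ \omega(g_l-g_l')\ \ge\ \omega(z_{t'}-z_{t'}')-\theta/3 .$$

*Proof.* Compare $z^\star$ with the table path for its rounded input. By (5), their outputs differ by at most $\sqrt3\,\delta$. Rounding adds at most $\delta$ to each wave, which proves (i).

For (ii), concatenate the table paths. At each interior $t_l$, replace the two input waves by the corresponding outputs of the neighboring paths. Each moves by at most $3\delta$. By Proposition 5(ii), the defect is at most $k(\delta^2+48\delta)\le\theta/10$.

The resulting state at $t_l$ is within $5\delta$ of $g_l$, and all states have norm at most $3$. So $\omega(z_{t_l}-z_{t_l}')$ is within $120\delta$ of $\omega(g_l-g_l')$. Summing (4) proves (iii), because $\theta/5+120\delta\le\theta/3$. $\square$

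Concatenation increases the defect, so it cannot be repeated over many levels. The key step is that accuracy can be restored wherever flux passes through the window.

*Proposition 7:* Let $s'-s\ge2$ and $s<m\le s'$. Let $z^1,\dots,z^4$ be paths on $[s,s']$, with defects at most $1$, such that

$$\begin{aligned}u_t&:=z_t^1-z_t^2\ \text{ has }\ \omega(u_t)\ge\theta/2, && s<t<m,\\ u_t&:=z_t^3-z_t^4\ \text{ has }\ \omega(u_t)\le-\theta/2, && m\le t<s'.\end{aligned}$$

For any grid input, a path with that input and defect at most $\delta^2$ can be computed in $O(h^{c(D-1)+16})$ sweeps of the window. The other operations take time $O(h^{c(D-1)+17})$ on $s'-s$ processors.

Appendix II contains the proof. It is the only place where the induction hypothesis is used.

### C. Cuts

*Proof of Proposition 4.* Bisect $[0,N]$ recursively into a balanced tree of windows, of height $h$. Every interval is a union of at most $2h$ tree windows. We build tables from the leaves upward, and mark some times as *cuts*. The times $0$ and $N$ are cuts from the start, and $S_0$ and $S_N$ consist of the single zero-dimensional state.

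A leaf has one stage, and its table is obtained by evaluation to accuracy $\delta^2/8$. Any other window $[s,s']$ is processed only if both of its children have tables. All of its descendants then have tables.

For each $s<t<s'$, partition $[s,t]$ and $[t,s']$ into at most $4h$ descendants in total. Let $S_t$ be the set of grid states at $t$ that occur in a linked sequence for this partition. It is computed by a forward and a backward reachability pass. It contains $g_t^\star$ by Proposition 6(i). There are two cases.

1. Some $t$ has $|\omega(g-g')|\le\theta$ for all $g,g'\in S_t$. We mark one such $t$ as a cut and keep $S_t$. The window gets no table.
2. Every $t$ has a pair in $S_t$ with $\omega(g-g')>\theta$ or $\omega(g-g')<-\theta$. Let $m$ be the first time with a pair of the negative kind, or $m=s'$ if there is none. If $m<s'$, that pair yields paths $z^3,z^4$. If $m-1>s$, then time $m-1$ has a pair of the positive kind, which yields $z^1,z^2$. If only one pair is needed, we use it twice. By Proposition 6(iii), Proposition 7 applies, and we use it to build a table.

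By induction on the height, every tree window with no cut in its interior has a table.

Now let $t$ be any time that is not a cut, and let $s<t<s'$ be the nearest cuts. Partition $[s,t]$ and $[t,s']$ into at most $4h$ tree windows in total. They all have tables. Redefine $S_t$ using the linked sequences that start in $S_s$ and end in $S_{s'}$. Again $g_t^\star\in S_t$.

For two such sequences, the flux of the difference has magnitude at most $\theta$ at both ends. Proposition 6(iii), applied at $t$ and at the ends, gives

$$|\omega(g-g')|\le\theta+2\theta/3\le2\theta\qquad\text{for all }g,g'\in S_t .$$

Since $\|z_t^\star-g_t^\star\|\le\theta$, Proposition 2 supplies the required scaling at every time, including the cuts.

Windows of equal height share no stages and are processed together. The number of sweeps is therefore

$$O\big(h\cdot h^{2D}\cdot h^{c(D-1)+16}\big)=O(h^{c(D)}).$$

With one processor per time, the reachability passes take time $O(h^{2D+2})$ in total, and Proposition 2 takes time $O(h^{D^2})$. Together with Proposition 7, this gives the time bound. $\square$

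## VI. APPLICATIONS

### A. Multistage convex problems

In (1), let $x_0$, $x_N$ and the multipliers $y_0$, $y_N$ have dimension zero.

*Corollary 1:* Fix $n$ and let $f_j\in\Gamma_0$. Suppose that there are $x^\star,y^\star$ with

$$(-y^\star_{j-1},y^\star_j)\in\partial f_j(x^\star_{j-1},x^\star_j)\quad\text{for all }j,$$

and that $\|x_t^\star\|,\|y_t^\star\|\le R$ for a known $R\ge1$. Let $p^\star$ be the optimal value and $0<\epsilon\le1$. In $O(\log^2(NR/\epsilon)\,h^{c(2n)})$ sweeps over the operators $\mathrm{prox}_{f_j}$, one can find $x$ and points $v_j\in\mathrm{dom}f_j$ with

$$\|v_j-(x_{j-1},x_j)\|\le\epsilon\ \text{ for all }j,\qquad\sum_jf_j(v_j)\le p^\star+\epsilon .$$

*Proof.* By Example 1, the chain $T_j=C_{f_j}$ has width $2n$ and a solution with states of norm at most $2R$. Apply Theorem 1 with tolerance $\epsilon'$, and let $d_j=T_j(a_{j-1},b_j)-(b_{j-1},a_j)$. Put $x_t=(a_t+b_t)/2$, $y_t=(b_t-a_t)/2$, and $v_j=\mathrm{prox}_{f_j}(a_{j-1},b_j)$. Then

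$$v_j=(x_{j-1},x_j)+d_j/2,\qquad(-y_{j-1},y_j)-d_j/2\in\partial f_j(v_j).$$

Add the subgradient inequalities at $v_j$, evaluated at $x^\star$. The terms without $d_j$ telescope to zero, leaving $\sum_jf_j(v_j)-p^\star\le O(\epsilon'R\sqrt N)$. Take $\epsilon'$ to be a small multiple of $\epsilon/(R\sqrt N)$. $\square$

In model predictive control, the stage functions are

$$f_j(x,x')=\min_u\{\ell_j(x,u)\mid x'=A_jx+B_ju,\ (x,u)\in\mathcal P_j\},$$

with nonnegative convex quadratic costs $\ell_j$ and polyhedra $\mathcal P_j$. The initial state is included in $f_1$ and the terminal cost in $f_N$. If the numbers of states, inputs, and constraints per stage are fixed, each proximal evaluation is a quadratic program of constant size. The whole problem is then solved on $N$ processors in time $\log^2(NR/\epsilon)\,\mathrm{polylog}(N)$. Instability, degeneracy, and ill-conditioning enter only through $\log R$.

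### B. Nonexpansive recurrences

*Corollary 2:* Fix $n$. Let $x_t=\varphi_t(x_{t-1})$ for $t=1,\dots,N$, where $x_0$ is given and each $\varphi_t:\mathbf R^n\to\mathbf R^n$ is nonexpansive. Suppose that $\|x_t\|\le R$ for a known $R\ge1$. Then all $x_t$ can be computed within $\epsilon\le1$ in $\log^2(NR/\epsilon)\,\mathrm{polylog}(N)$ sweeps.

*Proof.* Apply Theorem 1 to a chain of $N+1$ stages without backward waves, with tolerance $\epsilon/\sqrt N$. By nonexpansiveness, each error is at most the sum of the stage residuals, which is at most $\epsilon$. $\square$

## VII. EXAMPLE

To compare with a fixed scaling, consider the scalar integrator cost

$$f(x)=\tfrac12\sum_{j=1}^N(x_j-x_{j-1})^2=\tfrac12x^THx,$$

with $x_0=x_N=0$. Let $g$ be either zero or the indicator function of $\{0\}$. These are the two extreme cases of state bounds. Both problems $f+g$ satisfy the assumptions of [6], and both have the form (1) with $n=1$.

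*Proposition 8:* Fix any invertible diagonal scaling $E$, any step size $\gamma>0$, and any relaxation $\alpha\in(0,1]$. For one of the two choices of $g$, the scaled Douglas-Rachford iteration has spectral radius at least $1-4/N$.

*Proof.* The vectors $v_j=\sin(\pi j/N)$ and $v_j'=(-1)^jv_j$ are eigenvectors of $H$, with eigenvalues $4\sin^2\frac{\pi}{2N}$ and $4\cos^2\frac{\pi}{2N}$. Since $\|E^{-1}v\|=\|E^{-1}v'\|$, the condition number $\kappa$ of $EHE$ satisfies $\sqrt\kappa\ge\cot\frac{\pi}{2N}\ge N/2$.

For every $\gamma$, the symmetric matrix $C=(I-\gamma EHE)(I+\gamma EHE)^{-1}$ has

$$\|C\|\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge1-\frac4N .$$

As in the tightness examples of [7], the two iteration matrices are $(1-\alpha)I\pm\alpha C$. One of them has the eigenvalue $1-\alpha+\alpha\|C\|\ge\|C\|$. $\square$

## VIII. CONCLUSIONS

For fixed state dimension and a known bound on a primal-dual solution, multistage convex problems can be solved in polylogarithmically many proximal sweeps. With a fixed diagonal scaling, Douglas-Rachford splitting can need order $N$ iterations per digit. Our constants and exponents are large, and we make no claim of practical efficiency. We do not know whether the dependence on the dimension can be made polynomial, or whether the result extends from chains to trees.

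## APPENDIX I: PROOF OF PROPOSITION 1

Translations and a common dilation preserve stage maps, so we consider only the two matrices. By (2), together they act on $(i,o)$ by a matrix that preserves $\|i\|^2-\|o\|^2$. Its transpose does so as well. Writing the new input as $\hat\imath=Ai+Bo$, we get $AA^T-BB^T=I$. Hence $\|A^{-1}\|\le1$ and $\|A^{-1}B\|\le1-\beta$, where $\beta=1/(2\|A\|^2)$.

A graph point has new input $\hat\imath$ exactly when its old input is a fixed point of

$$F(i)=A^{-1}(\hat\imath-B\,T(i)).$$

This map is a $(1-\beta)$-contraction. It has a unique fixed point $i^\circ$, and $\|i^\circ\|\le\|F(0)\|/\beta$. So $\hat T$ is everywhere defined, and it is nonexpansive by (2).

To approximate $i^\circ$ within $\zeta_1\le1$, we use the ellipsoid method as in [18], or bisection in dimension one. At the current center $i$, compute an approximation $d$ of $i-F(i)$ with error at most $\beta^2\zeta_1/16$. Let $\Delta=\|i-i^\circ\|$, so that $\beta\Delta\le\|i-F(i)\|\le2\Delta$.

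If $\|d\|\le\beta\zeta_1/2$, then $\Delta\le\zeta_1$ and we stop. Otherwise $\Delta\ge\beta\zeta_1/8$, which gives

$$\langle d,i-i^\circ\rangle\ge\beta\Delta^2/2,\qquad\|d\|\le3\Delta .$$

The central cut with normal $d$ then retains the ball of radius $\beta^2\zeta_1/48$ around $i^\circ$.

A choice $\zeta_1=e^{-O(\ell)}$ suffices to recover $\hat T(\hat\imath)$ within $\zeta$ by one more evaluation. Starting from a ball of radius $e^{O(\ell)}$, the volume argument gives termination in $O(\ell)$ steps. The axes grow by at most a constant factor per step, so all centers have norm $e^{O(\ell)}$. $\square$

## APPENDIX II: PROOF OF PROPOSITION 7

Let $\nu$ be the requested input, and let $K=C_0/\delta^2=O(h^2)$ for a sufficiently large constant $C_0$. The plan is to allow jumps along $u_t$, which lowers the width. We then make the accumulated jumps small, and remove them by mixing with $z^1,\dots,z^4$. Unless stated otherwise, $t$ ranges over $s<t<s'$ and $j$ over $s<j\le s'$.

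**Step 1: A chain of smaller width.** At time $t$, give stage $t$ a right state $w_t^-$ and stage $t+1$ a left state $w_t^+$. For given numbers $\xi_t=O(K)$, require

$$w_t^+-w_t^-=\sigma_tu_t\ \text{ for some }\sigma_t\in\mathbf R,\qquad\begin{cases}\omega(w_t^+,u_t)=\xi_t,&t<m,\\ \omega(w_t^-,u_t)=\xi_t,&t\ge m.\end{cases} \tag{6}$$

We show how to compute records for all stages, each with $e_j=1/(NK)$, that satisfy (6), have window input $\nu$, and have states of norm $O(K)$.

Let $\hat u=u_t/|\omega(u_t)|^{1/2}$. Choose a signed coordinate vector $\chi$ with $\omega(\chi)=\omega(\hat u)$ and $|\omega(\hat u+\chi)|\ge2$. The reflection

$$z\mapsto z-2\,\frac{\omega(z,\hat u+\chi)}{\omega(\hat u+\chi)}\,(\hat u+\chi)$$

is a scaling of level one and norm $O(1)$, and it maps $\hat u$ to $-\chi$. Apply it at each $t$, using Proposition 1.

In the new coordinates, (6) says that $w_t^+$ and $w_t^-$ agree except in one coordinate. That coordinate belongs to the forward wave if $t<m$ and to the backward wave if $t\ge m$. In both cases its value is prescribed for the stage that receives it. Fix these input coordinates and the window input, and discard the corresponding output coordinates and the window output. What remains is a chain of width at most $D-1$.

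This chain has a solution with states of norm $O(K)$. To see this, note that (6) is itself the graph of an affine stage map $Q_t$, with left state $w_t^-$ and right state $w_t^+$. This is clear in the new coordinates, and it holds in the old ones by Proposition 1. The graph of $Q_t$ contains the point $w_t^\pm=\xi_tu_t/\omega(u_t)$, of norm $O(K)$.

In the old coordinates, the maps $Q_t$ turn stage outputs into stage inputs, and the maps $T_j$ return outputs in balls of radius $2$. Brouwer's theorem gives a fixed point of this composition. Its states have norm $O(K)$, since each $Q_t$ is nonexpansive.

Apply Theorem 1 for width $D-1$, with a tolerance $\zeta$ equal to a small multiple of $1/(NK)$. Evaluate the stages once more and return to the old coordinates. This gives points within $O(\zeta)$ of the graphs of all $T_j$ and $Q_t$. Project the stage outputs onto the balls of radius $2$, and recompute the stage inputs from the maps $Q_t$. Now (6) holds exactly and $\|o_j-T_ji_j\|=O(\zeta)\le1/(8NK)$, so we have the required records.

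In this call, $L=O(h)$. Each evaluation costs $O(h)$ evaluations of $T_j$, at points of norm $N^{O(1)}$ and to accuracy $N^{-O(1)}$. Step 1 thus takes $O(h^{c(D-1)+3})$ sweeps.

**Step 2: Energy inequalities.** Define the accumulated jumps by $\lambda_m=0$ and $\lambda_{t+1}-\lambda_t=\sigma_t$. For $\rho=(\rho_j)$ with $\|\rho\|_1\le K$, use

$$\xi_t=\xi_t^0+\begin{cases}-\sum_{j\le t}\rho_j,&t<m,\\ \ \ \,\sum_{j>t}\rho_j,&t\ge m,\end{cases}\qquad\xi_t^0=\tfrac14\sum_{l=1}^4\omega(z_t^l,u_t).$$

Then $\sum_t\sigma_t(\xi_t-\xi_t^0)=\langle\rho,\lambda\rangle$. Let $w$ denote the records from Step 1. For any state $z$, expanding (6) gives, in both cases,

$$\omega(w_t^+-z)-\omega(w_t^--z)=2\sigma_t\big(\xi_t-\omega(z,u_t)\big)-\sigma_t^2|\omega(u_t)| . \tag{7}$$

Sum the gaps between $w$ and $z^l$ as in (5). The jumps contribute the additional terms (7), with $z=z_t^l$. The squared distance between the window inputs is at most $32$, and the two defects total at most $2$. Summing also over $l$ gives

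$$0\le\Gamma:=\sum_{l=1}^4\sum_jG_j(w,z^l)\le136+8\langle\rho,\lambda\rangle . \tag{8}$$

Next, let $w$ and $w'$ come from $\rho$ and $\rho'$. Their difference satisfies (6) with $\sigma-\sigma'$ and $\xi-\xi'$, and their window inputs agree. The same calculation gives

$$\sum_jG_j(w,w')\le2\langle\rho-\rho',\lambda-\lambda'\rangle+2/K . \tag{9}$$

**Step 3: The gaps control the accumulated jumps.** We claim that

$$\|\lambda\|_\infty\le C_1(K+\Gamma),\qquad C_1=O(1). \tag{10}$$

For $t<m$, let $\psi_t(z)=\omega(z-z_t^2)-\omega(z-z_t^1)$. This function is affine, with linear part $2\omega(\cdot,u_t)$. Therefore

$$\psi_t(w_t^\pm)=O(K),\qquad\psi_t(w_t^+)-\psi_t(w_t^-)=2\sigma_t\omega(u_t).$$

Across a stage between two such times, the definition of the gap gives

$$|\psi_{j-1}(w_{j-1}^+)-\psi_j(w_j^-)|\le G_j(w,z^1)+G_j(w,z^2)+e_j^1+e_j^2 .$$

By telescoping, every sum of $\sigma_t\omega(u_t)$ over consecutive times $t<m$ is $O(K+\Gamma)$.

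By (4) and (5), the sequence $\omega(u_t)$, $t<m$, has total variation at most $36$. It is also at least $\theta/2$. So $1/\omega(u_t)$ has magnitude and total variation $O(1)$. Summation by parts shows that every sum of $\sigma_t$ over consecutive times $t<m$ is $O(K+\Gamma)$. The same argument with $z^3,z^4$ covers $t\ge m$, which proves (10).

**Step 4: Averaging.** Run the rule in Proposition 3 for $P$ iterations. In iteration $k$, compute $w^k$ and $\lambda^k$ from $\rho^k$, and return

$$v^k=\mu_k\lambda^k,\qquad\mu_k=\frac1{1+\|\lambda^k\|_\infty}.$$

This normalization follows an idea in [5]. Let $W=\sum_k\mu_k$ and $\eta=K\sqrt{2\ln(2N)/P}$. Proposition 3 gives $\sum_k\mu_k\langle\rho^k,\lambda^k\rangle\le\eta P$. By (8) and (10),

$$P=\sum_k\mu_k(1+\|\lambda^k\|_\infty)\le\big(1+C_1(K+136)\big)W+8C_1\eta P .$$

Choose $P=O(K^6h)$ so that $\eta$ is a sufficiently small multiple of $K^{-2}$. Then $P/W=O(K)$ and $\eta P/W\le1/K$.

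Write $\mathbf E$ for the average with weights $\pi_k=\mu_k/W$, and let $\bar\rho=\mathbf E\rho$ and $\bar\lambda=\mathbf E\lambda$. Proposition 3 now gives

$$\mathbf E\langle\rho,\lambda\rangle+K\|\bar\lambda\|_\infty\le1/K . \tag{11}$$

By (8), we have $\mathbf E\langle\rho,\lambda\rangle\ge-17$. Combining (8) and (11), we get

$$\|\bar\lambda\|_\infty\le\beta:=18/K,\qquad\mathbf E\Gamma\le144 . \tag{12}$$

Since $-\langle\bar\rho,\bar\lambda\rangle\le K\|\bar\lambda\|_\infty$, (9) and (11) also give

$$\tfrac12\sum_{k,k'}\pi_k\pi_{k'}\sum_jG_j(w^k,w^{k'})\le2\big(\mathbf E\langle\rho,\lambda\rangle-\langle\bar\rho,\bar\lambda\rangle\big)+\frac1K\le\frac3K . \tag{13}$$

**Step 5: Removing the jumps.** At stage $j$, give the record of $w^k$ the weight $(1-4\beta)\pi_k$, and give the record of each $z^l$ the weight $\beta$. If $j<m$, transfer the signed amount $(1-4\beta)\bar\lambda_j$ of weight from $z^1$ to $z^2$. If $j>m$, transfer it from $z^3$ to $z^4$. By (12), the weights on the four paths stay in $[0,2\beta]$. Average the records by Proposition 5(iii).

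Recall that $\bar\lambda_m=0$. At time $t$, the averaged states of stages $t+1$ and $t$ therefore differ by

$$(1-4\beta)\big(\mathbf E\sigma_t-(\bar\lambda_{t+1}-\bar\lambda_t)\big)u_t=0 .$$

So the averaged records form a path. By (5), any two of the paths $z^l$ have total gap at most $34$. Using also (12) and (13), the defect of the new path is at most

$$\frac3K+2\beta\cdot144+\tfrac12\cdot16\,(2\beta)^2\cdot34=O(1/K).$$

Each wave of its input is within $16\beta$ of the corresponding wave of $\nu$. Resetting the input to $\nu$ adds $O(1/K)$ to the defect, by Proposition 5(ii). For $C_0$ large enough, the total is at most $\delta^2$.

There are $P=O(h^{13})$ calls to Step 1. Apart from these calls, each iteration needs only sums, maxima, and prefix sums, which take parallel time $O(h)$. This gives the stated bounds. $\square$
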